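\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\K{\mathbb{K}}
\def\Xc{\mathcal{X}}\def\Pc{\mathcal{P}}\def\Wc{\mathcal{W}}\def\Tc{\mathcal{T}}
\def\Kc{\mathcal{K}}\def\Gc{\mathcal{G}}\def\Qc{\mathcal{Q}}\def\Rc{\mathcal{R}}
\def\Dc{\mathcal{D}}\def\Fc{\mathcal{F}}\def\Hc{\mathcal{H}}\def\Zc{\mathcal{Z}}
\def\Cc{\mathcal{C}}\def\d{\mathrm{d}}\def\eps{\varepsilon}
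\def\bx{\boldsymbol{x}}\def\ba{\boldsymbol{a}}\def\bs{\boldsymbol{s}}\def\br{\boldsymbol{r}}
\def\bX{\boldsymbol{X}}\def\bS{\boldsymbol{S}}
\def\bmu{\boldsymbol{\mu}}\def\bnu{\boldsymbol{\nu}}
\def\dec{\mathrm{dec}}

\title{Non-Exchangeable Markov Decision Processes with common noise:\\ a Denjoy--Carleman threshold for the mean field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted Markov Decision Processes (MDPs) with $N$ cooperative agents, compact state and action spaces, and a common noise. Rewards and transitions are Lipschitz functions of the whole configuration. No empirical measure, label or graphon is given, and no convexity is assumed. We impose instead the mean field scaling: the joint influence of $k$ other agents on a given agent, measured by a mixed difference, is at most a constant times $M_kN^{-k}$, for a log-convex sequence $(M_k)$. We prove that this scaling forces mean field behaviour if and only if the Denjoy--Carleman series $\sum_k M_{k-1}/M_k$ diverges.

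When the series diverges, decentralized controls are asymptotically optimal. If moreover the common noise has a fixed law and enters in a Lipschitz way, the agents can be renumbered so that coefficients and values converge along subsequences to those of a label--state mean field MDP. For finite state and action spaces and analytic or Denjoy sequences $(M_k)$, decentralization costs $O(N^{-\gamma/2})$ with $\gamma\in(0,1]$. For small discount factors $\gamma=1$, which is optimal. When the series converges, both asymptotic optimality and the label--state limit fail in a model with two states and two actions.
\end{abstract}

\section{Introduction}

Mean field theory replaces the control of a large population by the control of a probability measure. For MDPs with identical agents and a common noise, this reduction and its error are studied in \cite{CLT,MP22,MP23}. When the agents differ, one gives each of them a label in $I=[0,1]$ and follows the joint law of label and state \cite{LS}. Mekkaoui and Pham \cite{MekP} developed this approach for discounted problems with common noise, under the name of conditional non-exchangeable mean field MDPs (CNEMF-MDPs). They obtain a Bellman equation on the space $\Pc_\lambda(I\times\Xc)$ of label--state laws, and a quantitative propagation of chaos.

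The $N$-agent model of \cite{MekP} is already written in mean field form. Agent $i$ carries the label $i/N$, it sees the others through the empirical measure of labels, states and actions, and its coefficients are assumed to converge. We ask why a heterogeneous population should have this form. For identical agents there is a classical answer, due to Lions: symmetric functions of $N$ variables that are uniformly bounded and Lipschitz converge along subsequences to functions of the empirical measure \cite[Section 2]{Car}. Without symmetry, what remains of the mean field hypothesis is the weakness of the interaction. One agent has an influence of order $N^{-1}$, two agents have a joint influence of order $N^{-2}$, and so on. Does this produce labels? Does it make full information useless to the planner?

The available results need more structure. For uncontrolled systems, subsequential limits are constructed by Jabin, Poyato and Soler \cite{JPS} for weighted pairwise interactions, and by Ayi, Pouradier Duteil and Poyato \cite{APP} for a prescribed series of weighted $k$-body kernels whose norms decay faster than exponentially. For control, the closest work is that of Jackson and Lacker \cite{JL}, see also \cite{Dev}. They bound the loss of distributed controls by the second cross derivatives of the costs, without any mean field form. They work in continuous time with decoupled dynamics, no common noise, and convex costs or a smallness condition, and they point to the removal of these restrictions as a difficulty. In property testing, Blais and Yoshida \cite{BY} derive an approximate symmetry within finitely many blocks from testability by a bounded number of samples.

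\paragraph{Our work and contributions.}
We consider a planner who controls
\begin{equation}\label{eq:dyn}
X^i_{t+1}=F^i\big(\bS_t,\epsilon^i_{t+1},\epsilon^0_{t+1}\big),\qquad \bS_t=(X^j_t,\alpha^j_t)_{1\le j\le N},
\end{equation}
and maximizes $\E\sum_t\beta^t\frac1N\sum_i f^i(\bS_t)$. The coefficients of different agents, or of different populations, need not be related. We assume that rewards and transition laws are Lipschitz, and that their mixed differences with respect to any $k$ other agents are at most a constant times $M_kN^{-k}$, with $(M_k)$ log-convex (Assumption \ref{ass:main}). Both questions are then decided by the condition
\begin{equation}\label{eq:DC}
\sum_{k\ge1}\frac{M_{k-1}}{M_k}=\infty ,
\end{equation}
which characterizes quasi-analytic classes in the Denjoy--Carleman theorem.
\begin{itemize}
\item Under \eqref{eq:DC}, the $N$-agent value is asymptotic to that of an MDP on product measures, and decentralized controls are asymptotically optimal (Theorem \ref{thm:chaos}). For finite spaces and analytic or Denjoy sequences the error is $O(N^{-\gamma/2})$, with the optimal exponent $\gamma=1$ when $\beta$ is small. The theorem also covers sparse influences, with $N$ replaced by a degree $D$.
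\item Under \eqref{eq:DC}, and for a fixed common noise entering in a Lipschitz way, the agents can be renumbered so that the model converges along subsequences to a CNEMF-MDP, together with its value function (Theorem \ref{thm:labels}). This is a non-exchangeable counterpart of Lions' theorem. The labels and the dependence on an empirical measure, which are hypotheses in \cite{MekP}, become conclusions.
\item For every sequence that violates \eqref{eq:DC}, both statements fail (Theorem \ref{thm:sharp}). The planner can use an error-correcting code to turn the idiosyncratic noises into a gain of order one. So no bounds of finite order, and no Gevrey bounds, are enough to justify a mean field approximation.
\end{itemize}
For example, let $M_k/M_{k-1}=k\log^p(e+k)$ with $p\ge0$, and take two states, two actions and a small discount factor. The worst-case value of full information is of order $N^{-1/2}$ if $p\le1$, and of order one if $p>1$.

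The main step is Proposition \ref{prop:width}: under \eqref{eq:DC}, the vectors of coefficients that the planner can produce, and their gradients, form sets of small Gaussian width. Low complexity of a gradient is the standing hypothesis of nonlinear large deviations \cite{CD,Eld}. Here it is deduced from pointwise bounds on influences. The proof combines Bang's argument for the Denjoy--Carleman theorem \cite{Bang}, unbiased estimation by Hermite polynomials as in \cite{CL}, and an information bound on a maximizer in the spirit of \cite{RZ}. We carry the estimate through the Bellman recursion by contraction, as is done for layered function classes in \cite{BM}, and then compare Bellman operators as in \cite{MP23,MekP}.

\paragraph{Outline of the paper.}
Section \ref{sec:form} sets up the model and Section \ref{sec:main} states the results. They are proved in Section \ref{sec:proofs}, with the help of two lemmas from Appendix \ref{app}.

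\paragraph{Notations.}
\begin{itemize}
\item We write $[N]=\{1,\dots,N\}$. On $\R^N$ we use $\langle v,v'\rangle=\frac1N\sum_iv_iv_i'$ and $\|v\|_1=\frac1N\sum_i|v_i|$. The unnormalized Euclidean norm of a vector or a tensor is $|\cdot|$.
\item $\Wc$ is the $1$-Wasserstein distance. For a vector of laws $\bnu=(\nu^i)_{i\in[N]}$ we set $\bnu^\otimes=\bigotimes_i\nu^i$ and $\Wc_N(\bnu,\bnu')=\frac1N\sum_i\Wc(\nu^i,\nu'^i)$. We write $\delta_{\bs}=(\delta_{s^i})_i$. On a finite space, $\bnu(r)$ is the vector $(\nu^i(r))_i\in\R^N$.
\item $\lambda$ is the Lebesgue measure on $I$, and $I_i=[\frac{i-1}N,\frac iN)$, with $I_N$ closed. For a compact metric space $S$, the laws on $I\times S$ with first marginal $\lambda$ form a compact space $(\Pc_\lambda(I\times S),\Wc)$. We pass between $\Pc(S)^N$ and $\Pc_\lambda(I\times S)$ by
\[
\bnu^\lambda=\sum_i\mathbf 1_{I_i}(u)\,\d u\,\nu^i(\d s),\qquad \nu^{(N)}=\big(N\nu(I_i\times\cdot)\big)_{i\in[N]} .
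\]
The labelled empirical measure of $\bs\in S^N$ is $\mu_N^\lambda[\bs]=(\delta_{\bs})^\lambda$.
\end{itemize}

\section{Problem formulation and assumptions}\label{sec:form}

\subsection{The $N$-agent formulation}

The state space $\Xc$ and the action space $A$ are compact metric spaces, and $S=\Xc\times A$ carries the sum $d$ of their metrics. In \eqref{eq:dyn} the maps $F^i$ are measurable, all the noises are independent, and their laws do not depend on $t$. The common noise $\epsilon^0_t$ takes values in a measurable space $E^0$. We denote by $P^i(\bs,e)\in\Pc(\Xc)$ the law of $F^i(\bs,\epsilon_1^i,e)$, and by $P^i\phi(\bs,e)$ the integral of a function $\phi$ against it. For $\beta\in(0,1)$ and an initial state $\bx\in\Xc^N$, let
\[
V_N(\bx)=\sup_{\alpha}\ \E\Big[\sum_{t\ge0}\beta^t\,\frac1N\sum_{i=1}^Nf^i(\bS_t)\Big],
\]
where the actions at time $t$ may depend on the whole past of the system and on independent randomization. Under Assumption \ref{ass:main} below, $V_N$ is the unique continuous fixed point of the $\beta$-contraction
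\[
\Tc_NH(\bx)=\max_{\ba\in A^N}\Big\{\frac1N\sum_if^i(\bx,\ba)+\beta\,\E\big[H(\bX_1)\mid \bS_0=(\bx,\ba)\big]\Big\},
\]
by the standard theory of semicontinuous models \cite{BS}.

A control is \emph{decentralized} if $\alpha^i_t$ is a measurable function of $(X^i_s)_{s\le t}$, of $(\epsilon^0_s)_{s\le t}$ and of a private uniform variable $Z^i$. The $Z^i$ are independent of each other and of the noises, and the functions may depend on $i$, $t$ and the initial state $\bx$. The supremum over decentralized controls is denoted by $V_N^\dec(\bx)\le V_N(\bx)$.

\subsection{Weak interaction assumptions}

A \emph{weight} is a sequence $M_0=1$, $M_k=m_1\cdots m_k$, where $(m_k)$ is nondecreasing and $m_k\ge k$. It is \emph{quasi-analytic} if $\sum_k1/m_k=\infty$. The condition $m_k\ge k$ is only a normalization. Indeed, replacing $m_k$ by $\max(m_k,k)$ preserves divergence of the series, by Cauchy condensation, and changes finitely many terms when the series converges.

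An \emph{influence matrix of degree $D\ge1$} is an $N\times N$ matrix $w$ with entries in $[0,1/D]$ whose row and column sums are at most $1$. The \emph{dense case} is $w_{ij}=1/N$ and $D=N$.

For $g:S^N\to\R$ and $J\subset[N]$, the joint influence of the agents of $J$ on $g$ is
\[
\|\Delta_Jg\|=\sup_{\bs,\br\in S^N}\Big|\sum_{J'\subset J}(-1)^{|J'|}\,g\big(\br^{J'},\bs^{[N]\setminus J'}\big)\Big| .
\]
In particular $\|\Delta_\emptyset g\|=\|g\|_\infty$.

\begin{Definition}
A family $g=(g^i)_{i\in[N]}$ of functions on $S^N$ is \emph{$M$-weak with constant $K$} if
\begin{equation}\label{eq:weak}
\|\Delta_Jg^i\|\le K\,M_{|J|}\prod_{j\in J}w_{ij}\qquad\text{for all } i\in[N]\text{ and } J\subset[N]\setminus\{i\}.
\end{equation}
\end{Definition}

We fix a linear space $\Fc$ of Lipschitz test functions on $\Xc$ that contains the constants and is dense in $C(\Xc)$. For $\Xc\subset\R^q$ one may take the polynomials.

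\begin{Assumption}\label{ass:main}
There are constants $L$ and $(L_\phi)_{\phi\in\Fc}$ such that:
\begin{itemize}
\item[(i)] for all $i\in[N]$, $\bs,\br\in S^N$ and $e\in E^0$,
\[
|f^i(\bs)-f^i(\br)|+\Wc\big(P^i(\bs,e),P^i(\br,e)\big)\le L\Big(d(s^i,r^i)+\sum_jw_{ij}\,d(s^j,r^j)\Big);
\]
\item[(ii)] $(f^i)_i$ is $M$-weak with constant $L$, and $(P^i\phi(\cdot,e))_i$ is $M$-weak with constant $L_\phi$ for all $\phi\in\Fc$ and $e\in E^0$.
\end{itemize}
\end{Assumption}

We call $(\Xc,A,\beta,M,L,\Fc,(L_\phi))$ the \emph{data}. Constants $C$ depend only on the data and may change from line to line. They never depend on $N$, $D$, $w$ or the common noise. If $S$ is finite, then $\Fc=\R^\Xc$, and (i) follows from (ii) with a larger $L$.

\begin{Remark}
Let $S$ be finite. Suppose that, for each value of $s^i$, the function $g^i$ is the restriction to Dirac masses of a function on $\Pc(S)^{N-1}$ that is holomorphic and bounded by $K$ within complex distance $r$ of this set, for the seminorm $\sum_{j,s}w_{ij}|z^j(s)|$. Cauchy's estimates give \eqref{eq:weak} with $m_k=k\max(1,2e/r)$. In the dense case this covers, for instance,
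\[
g^i(\bs)=\Psi_i\Big(s^i,\ \frac1N\sum_jG_{ij}(s^j),\ \frac1{N^2}\sum_{j,l}G_{ijl}(s^j,s^l)\Big),
\]
with arbitrary uniformly bounded kernels, and $\Psi_i$ holomorphic and uniformly bounded in a fixed strip. Assumption \ref{ass:main} does not presuppose any such representation.
\end{Remark}

The next assumption is used only to pass to the limit in the coefficients.

\begin{Assumption}\label{ass:noise}
$E^0$ is a separable metric space, neither $E^0$ nor the law of $\epsilon^0_1$ depends on $N$, and the maps $e\mapsto P^i(\bs,e)$ are $L$-Lipschitz for $\Wc$.
\end{Assumption}

\subsection{The lifted MDP on $\Pc(\Xc)^N$}\label{sec:lift}

As in \cite{JL}, the mean field approximation at fixed $N$ is posed on product measures. For a family $(g^i)$ of functions or kernels on $S^N$, for $s\in S$ and $\bnu\in\Pc(S)^N$, put
\[
\bar g^i_s(\bnu)=\int g^i(s,\bs^{-i})\prod_{j\ne i}\nu^j(\d s^j),\qquad \bar g^i(\bnu)=\int \bar g^i_s(\bnu)\,\nu^i(\d s)=\int g^i\,\d\bnu^\otimes ,
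\]
where $s$ occupies the $i$-th slot. Without the index $i$, these symbols denote vectors indexed by $[N]$. For $\bmu\in\Pc(\Xc)^N$, let $\Gamma(\bmu)$ be the set of $\bnu\in\Pc(S)^N$ such that each $\nu^i$ has first marginal $\mu^i$. With $R(\bnu)=\frac1N\sum_i\bar f^i(\bnu)$, define
\[
\bar\Tc H(\bmu)=\sup_{\bnu\in\Gamma(\bmu)}\Big\{R(\bnu)+\beta\,\E\big[H\big(\bar P(\bnu,\epsilon^0_1)\big)\big]\Big\}.
\]
By Assumption \ref{ass:main}(i), $R$ and $\bar P(\cdot,e)$ are $2L$-Lipschitz for $\Wc_N$. By the gluing lemma, for every $\bnu\in\Gamma(\bmu)$ and every $\bmu'$ there is $\bnu'\in\Gamma(\bmu')$ with $\Wc_N(\bnu,\bnu')\le\Wc_N(\bmu,\bmu')$. Hence $\bar\Tc$ is a $\beta$-contraction on $C(\Pc(\Xc)^N)$. We denote its fixed point by $\bar V_N$, and set
\[
U(\bnu)=R(\bnu)+\beta\,\E\big[\bar V_N\big(\bar P(\bnu,\epsilon^0_1)\big)\big].
\]
The iterate $\bar\Tc^T0$ is within $C\beta^T$ of $\bar V_N$, and its Lipschitz constant is bounded in terms of $T$ and $L$. So $\bar V_N$ and $U$ have a common concave modulus of continuity $\varpi(r)=\inf_T(C_Tr+C\beta^T)$, which depends only on the data.

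\section{Main results}\label{sec:main}

\subsection{Propagation of chaos and approximate optimal policies}

For $n\ge0$, let $b(n)$ be the largest integer $b\ge0$ with $\sum_{q=b+1}^n1/m_{q+1}\ge4$, and let $b(n)=0$ if there is none. Put
\begin{equation}\label{eq:omega}
\theta_n=2^{-b(n)},\qquad \omega(D)=\inf_{n\ge1}\Big\{\theta_n+\frac1{\sqrt D}\sum_{k=0}^{n-1}\theta_k\,m_{2k+2}\Big\}.
\end{equation}
The sequence $(\theta_n)$ is nonincreasing, and $\omega(D)\ge D^{-1/2}$. If $M$ is quasi-analytic, then $\theta_n\to0$, so that $\omega(D)\to0$ as $D\to\infty$.

\begin{Theorem}\textnormal{(Propagation of chaos without mean field structure).}\label{thm:chaos}
Let $M$ be quasi-analytic. There is a function $\eps(D)$, depending only on the data and tending to $0$ as $D\to\infty$, such that every model satisfying Assumption \ref{ass:main} with an influence matrix of degree $D$ obeys
\[
\big|V_N(\bx)-\bar V_N(\delta_{\bx})\big|+\big(V_N(\bx)-V_N^\dec(\bx)\big)\le\eps(D),\qquad \bx\in\Xc^N .
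\]
If $\Xc$ and $A$ are finite, one can take
\[
\eps(D)=C\,\omega(D)^\gamma,\qquad \gamma=\min\Big(1,\frac{|\ln\beta|}{\ln\Lambda}\Big),
\]
where $\Lambda\ge2$ depends only on the data other than $\beta$.
\end{Theorem}

\begin{Remark}\label{rem:rate}
Suppose that $m_k=O(k\log k\cdots\log_pk)$ for some $p\ge1$, where $\log_p$ is the $p$-fold logarithm. This includes the analytic weights $m_k=Ck$ and the Denjoy weights. For $b=\lceil(\log n)^2\rceil$ and large $n$,
\[
\sum_{q=b+1}^n\frac1{m_{q+1}}\ge c\big(\log_{p+1}n-\log_{p+1}(b+2)\big)\longrightarrow\infty .
\]
Thus $\theta_n\le2^{-(\log n)^2}$ for large $n$, the series $\sum_k\theta_km_{2k+2}$ converges, and $\omega(D)\le CD^{-1/2}$. For finite spaces the error in Theorem \ref{thm:chaos} is then $O(D^{-\gamma/2})$.
\end{Remark}

\subsection{Emergence of the label--state formulation}

Let $f:I\times S\times\Pc_\lambda(I\times S)\to\R$ be bounded and Borel, and let $P:I\times S\times\Pc_\lambda(I\times S)\times E^0\to\Pc(\Xc)$ be Borel. Set
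\[
\hat f(\nu)=\int f(u,s,\nu)\,\nu(\d u,\d s),\qquad \hat P(\nu,e)=\int\delta_u\otimes P(u,s,\nu,e)\,\nu(\d u,\d s).
\]
Following \cite{MekP}, the Bellman operator of the CNEMF-MDP with coefficients $(f,P)$ is
\[
\Tc H(\mu)=\sup_\nu\Big\{\hat f(\nu)+\beta\,\E\big[H\big(\hat P(\nu,\epsilon^0_1)\big)\big]\Big\},\qquad\mu\in\Pc_\lambda(I\times\Xc),
\]
where $\nu$ ranges over the laws on $I\times\Xc\times A$ with marginal $\mu$ on $I\times\Xc$.

\begin{Theorem}\textnormal{(Convergence to a CNEMF-MDP).}\label{thm:labels}
Let $M$ be quasi-analytic. For each $N$, consider a model in the dense case that satisfies Assumptions \ref{ass:main} and \ref{ass:noise}, with data independent of $N$. The agents of each model can be renumbered so that every subsequence has a further subsequence along which the following holds, for some coefficients $(f,P)$ as above.
\begin{itemize}
\item[(1)] For every $e\in E^0$,
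\[
\sup_{\bs\in S^N}\sum_{i=1}^N\int_{I_i}\Big[\big|f^i(\bs)-f(u,s^i,\mu^\lambda_N[\bs])\big|+\Wc\big(P^i(\bs,e),P(u,s^i,\mu^\lambda_N[\bs],e)\big)\Big]\d u\longrightarrow0 .
\]
\item[(2)] The maps $\hat f$ and $\hat P$ are continuous, and $\Tc$ has a unique fixed point $\hat V$ in $C(\Pc_\lambda(I\times\Xc))$.
\item[(3)] $\sup_{\bx\in\Xc^N}\big|V_N(\bx)-\hat V(\mu^\lambda_N[\bx])\big|\longrightarrow0$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Statement (1) is the counterpart of the convergence of coefficients assumed in \cite{MekP}, with transitions compared in law. The limit coefficients are only measurable in the label, and no rate is asserted in Theorem \ref{thm:labels}. Our hypotheses do not contain those of \cite{MekP}, since a Lipschitz function of an empirical measure need not satisfy \eqref{eq:weak} for $|J|\ge2$. The higher order bounds are what replaces the mean field form.
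\end{Remark}

\subsection{Sharpness of the threshold and of the rate}

\begin{Theorem}\textnormal{(Counterexamples).}\label{thm:sharp}
Let $\Xc=A=\{-1,1\}$ and $\beta\in(0,1)$, and let every $P^i(\bs,e)$ be the uniform law.
\begin{itemize}
\item[(1)] Let $M$ be a weight that is not quasi-analytic. There are rewards that satisfy Assumption \ref{ass:main} in the dense case, with data independent of $N$, such that for all $N$ and $\bx$,
\[
V_N(\bx)-\max\big(V_N^\dec(\bx),\bar V_N(\delta_{\bx})\big)\ge\frac\beta{1-\beta}\Big(\frac14-\frac CN\Big).
\]
Moreover, for every renumbering of the agents and every continuous $\hat f:\Pc_\lambda(I\times S)\to\R$,
\begin{equation}\label{eq:nolimit}
\liminf_{N\to\infty}\ \sup_{\bs\in S^N}\Big|\frac1N\sum_if^i(\bs)-\hat f(\mu_N^\lambda[\bs])\Big|>0 .
\end{equation}
\item[(2)] Let $D\ge2$ divide $N$. There are an influence matrix of degree $D$ and rewards that satisfy Assumption \ref{ass:main} for every weight, with an absolute constant $L$, such that $V_N(\bx)-V_N^\dec(\bx)\ge\frac{\beta}{4(1-\beta)}D^{-1/2}$ for all $\bx$.
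\end{itemize}
\end{Theorem}

Part (2) shows that the rate of Remark \ref{rem:rate} is optimal when $\beta\le1/\Lambda$. We do not claim that $\gamma$ is optimal for larger $\beta$. The three theorems together give the following characterization.

\begin{Corollary}
For a weight $M$, the following are equivalent.
\begin{itemize}
\item[(a)] $M$ is quasi-analytic.
\item[(b)] $\|V_N-V_N^\dec\|_\infty\to0$ for every sequence of dense models that satisfy Assumption \ref{ass:main} with weight $M$ and fixed data.
\item[(c)] The conclusion of Theorem \ref{thm:labels} holds for every such sequence that also satisfies Assumption \ref{ass:noise}.
\end{itemize}
\end{Corollary}

\section{Proof of main results}\label{sec:proofs}

\subsection{Gaussian width of weak families}

Let $\zeta$ be a standard Gaussian vector in $\R^N$. For a bounded nonempty set $\Kc\subset\R^N$, put
\[
\sigma_\Kc(\xi)=\sup_{v\in\Kc}\langle v,\xi\rangle,\qquad\Gc(\Kc)=\E\,\sigma_\Kc(\zeta),\qquad\rho(\Kc)=\sup_{v\in\Kc}\|v\|_\infty .
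\]
The width $\Gc$ and the radius $\rho$ depend only on the support function $\sigma_\Kc$. They are monotone, positively homogeneous and subadditive under Minkowski sums. We use three classical facts.
\begin{itemize}
\item[(G1)] If a function $\Psi$ of $q$ real variables is $1$-Lipschitz for the Euclidean norm and is applied coordinatewise, then $\Gc(\Psi(\Kc_1,\dots,\Kc_q))\le\sum_l\Gc(\Kc_l)$. This follows from the Sudakov--Fernique inequality \cite[Section 7.2]{Ver}, by comparison with $\sum_l\langle v_l,\zeta_l\rangle$ for independent copies $\zeta_l$ of $\zeta$.
\item[(G2)] If $\xi$ has independent centered entries in $[-1,1]$, then $\E\,\sigma_\Kc(\xi)\le\sqrt{\pi/2}\,\Gc(\Kc)$. This is Jensen's inequality: $\xi$ is a conditional expectation of a vector of independent symmetric signs, and $\operatorname{sign}\zeta=\sqrt{\pi/2}\,\E[\zeta\mid\operatorname{sign}\zeta]$.
\item[(G3)] If $\Kc$ contains $n$ points at mutual $\|\cdot\|_1$-distance at least $\eps$, then $\eps\sqrt{\log n}\le C\sqrt N\,\Gc(\Kc)$. This is Sudakov's minoration \cite[Section 7.4]{Ver}.
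\end{itemize}

In the rest of this subsection $S$ is any finite set. Fix $o\in S$, and use $z_{jr}=\nu^j(r)$, $j\in[N]$, $r\ne o$, as coordinates on $\Pc(S)^N$. Each $\bar g^i_s$ is a polynomial in $z$. We write $\partial_{jr}$ for the derivative in $z_{jr}$, with $\partial_{jo}=0$, and we introduce the following subsets of $\R^N$:
\[
\Rc_s(g)=\big\{\bar g_s(\bnu):\bnu\in\Pc(S)^N\big\},\qquad
\Dc_{s,r}(g)=\Big\{\Big(\sum_iv_i\,\partial_{jr}\bar g^i_s(\bnu)\Big)_{j\in[N]}:\bnu\in\Pc(S)^N,\ v\in[-1,1]^N\Big\}.
\]

\begin{Proposition}\label{prop:width}
Let $g$ be $M$-weak with constant $K$, and let $\Kc$ be one of the sets $\Rc_s(g)$, $\Dc_{s,r}(g)$. Then $\rho(\Kc)\le KM_1$. For every $n\ge1$ there is a set $\Kc_n\subset\R^N$ such that
\[
\sup_{v\in\Kc}\inf_{v'\in\Kc_n}\|v-v'\|_\infty\le C\theta_n,\qquad\Gc(\Kc_n)\le\frac C{\sqrt D}\sum_{k=0}^{n-1}\theta_k\,m_{2k+2},
\]
where $C$ depends only on $K$, $M_1$ and $|S|$. In particular $\Gc(\Kc)\le C\omega(D)$.
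\end{Proposition}

\begin{proof}
We may assume $K=1$. Put $\delta=\sqrt{|S|/D}$.

\smallskip\noindent\emph{Step 1: derivative bounds.}
The function $\bar g^i_s$ is affine in each $\nu^j$ and does not depend on $\nu^i$. So $\partial_{j_1r_1}\cdots\partial_{j_kr_k}\bar g^i_s$ vanishes unless $i,j_1,\dots,j_k$ are distinct, and in that case it is an average of mixed differences of $g^i$. Therefore
\begin{equation}\label{eq:entry}
\big|\partial_{j_1r_1}\cdots\partial_{j_kr_k}\bar g^i_s\big|\le M_k\,w_{ij_1}\cdots w_{ij_k}\qquad\text{on }\Pc(S)^N,
\end{equation}
which gives the bound on $\rho(\Kc)$.

Write $\Kc=h(\Zc)$ as follows. In the first case $y=z$ and $h_i(y)=\bar g^i_s(z)$. In the second case $y=(z,v)$ and $h_j(y)=\sum_iv_i\partial_{jr}\bar g^i_s(z)$. In both cases the range $\Zc$ of $y$ is compact and convex, it contains $0$, and $|y|^2\le2N$ on it. We claim that every component of $h$ satisfies
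\begin{equation}\label{eq:mixed}
\Big|\frac{\d^k}{\d t^k}\big[(\nabla^lh_j)(ty)\big]\Big|\le2M_{k+l+1}\,\delta^l,\qquad k,l\ge0,\quad t\in[0,1],\quad y\in\Zc .
\end{equation}
The tensor on the left is $\nabla^{k+l}h_j(ty)$, with $k$ slots contracted against $y$ and $l$ free slots. When \eqref{eq:entry} is used, a contracted $z$-slot contributes a factor $\sum_{j,r}w_{ij}z_{jr}\le1$, and a free $z$-slot contributes a factor $(\sum_{j,r}w_{ij}^2)^{1/2}\le\delta$. In the first case this gives the bound $M_{k+l}\delta^l$.

In the second case, at most one derivative falls on $v$. If none does, the contribution is at most $\sum_iw_{ij}M_{k+l+1}\delta^l$. If it sits in a given contracted slot, the contribution is at most $\sum_iw_{ij}M_{k+l}\delta^l$. If it sits in a given free slot, it is at most $(\sum_iw_{ij}^2)^{1/2}M_{k+l}\delta^{l-1}$. The total is at most $(M_{k+l+1}+(k+l)M_{k+l})\delta^l$, and \eqref{eq:mixed} follows because $m_{k+l+1}\ge k+l$.

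\smallskip\noindent\emph{Step 2: approximation of $h$ and of its derivatives.}
With the coefficients $c_{n,k}$ of Lemma \ref{lem:bang}, define
\[
p_{n,j}(y)=\sum_{k<n}c_{n,k}\,\frac{\d^k}{\d t^k}h_j(ty)\Big|_{t=0}.
\]
This is a polynomial of degree less than $n$, and $p_{0,j}=0$. Fix $l$ and $y\in\Zc$, and let $\phi(t)=t^l(\nabla^lh_j)(ty)$. Then $\nabla^lh_j(y)=\phi(1)$ and $\nabla^lp_{n,j}(y)=\sum_{k<n}c_{n,k}\phi^{(k)}(0)$. By Leibniz' rule, \eqref{eq:mixed} and $m_q\ge q$, we have for $k\le n$
\[
|\phi^{(k)}(t)|\le2\delta^l\sum_{q\le\min(k,l)}\binom lq\frac{k!}{(k-q)!}M_{k+l+1-q}\le2(2\delta)^lM_{k+l+1}\le2\,(2\delta\,m_{n+l+1})^l\,M_{k+1}.
\]
Lemma \ref{lem:bang} therefore gives
\begin{equation}\label{eq:approx}
\big|\nabla^l(h_j-p_{n,j})\big|\le2M_1\theta_n\,(2\delta\,m_{n+l+1})^l\qquad\text{on }\Zc .
\end{equation}
Let $\Kc_n=p_n(\Zc)$, where $p_n=(p_{n,j})_j$. The case $l=0$ of \eqref{eq:approx} is the first assertion on $\Kc_n$.

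\smallskip\noindent\emph{Step 3: width of the increments.}
The polynomial $p_{k+1,j}-p_{k,j}$ has degree at most $k$. Applying \eqref{eq:approx} twice for $l\le k$, we get
\[
\big|\nabla^l(p_{k+1,j}-p_{k,j})\big|\le4M_1\theta_k\,(2\delta\,m_{2k+2})^l\qquad\text{on $\Zc$, for all }l\ge0 .
\]
By Lemma \ref{lem:poly}, $\Gc((p_{k+1}-p_k)(\Zc))\le24M_1\delta\,\theta_km_{2k+2}$. Summing over $k<n$ bounds $\Gc(\Kc_n)$. Finally $\Gc(\Kc)\le C\theta_n+\Gc(\Kc_n)$ for every $n\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chaos}}

We write $\omega=\omega(D)$. The quantity to control is the effect of replacing a vector of laws by a sample:
\[
\chi=\sup_{\bmu}\big|\E\,\bar V_N(\delta_{\bX})-\bar V_N(\bmu)\big|+\sup_{\bnu}\big|\E\,U(\delta_{\bS})-U(\bnu)\big|,\qquad \bX\sim\bmu^\otimes,\quad\bS\sim\bnu^\otimes .
\]

\subsubsection{The sampling estimate}

\begin{Lemma}\label{lem:finite}
If $\Xc$ and $A$ are finite, then $\chi\le C\omega^\gamma$, with $\gamma$ as in Theorem \ref{thm:chaos}, for every $\Lambda$ larger than a constant that depends only on the data other than $\beta$.
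\end{Lemma}

\begin{proof}
Call $\|\Kc\|=\rho(\Kc)+\Gc(\Kc)/\omega$ the size of a set $\Kc$. In Steps 1 and 2 the constants do not depend on $\beta$.

\smallskip\noindent\emph{Step 1: composition with a weak family.}
Let $g$ be $M$-weak and let $v\in\Kc$. By the mean value theorem, for all $\bnu,\bnu'$ there is $\tilde\bnu$ between them such that
\[
\langle v,\bar g(\bnu')-\bar g(\bnu)\rangle=\sum_{r\in S}\langle q_r,\bnu'(r)-\bnu(r)\rangle,\qquad
q_{r,j}=v_j\,\bar g^j_r(\tilde\bnu)+\sum_{s\in S}\sum_iv_i\,\tilde\nu^i(s)\,\partial_{jr}\bar g^i_s(\tilde\bnu).
\]
The vector $q_r$ belongs to $\Qc_r(g,\Kc):=\Kc\cdot\Rc_r(g)+\rho(\Kc)\sum_s\Dc_{s,r}(g)$, where the product is coordinatewise. Hence
\begin{equation}\label{eq:comp}
\sigma_\Kc\big(\bar g(\bnu')-\bar g(\bnu)\big)\le\sum_r\sigma_{\Qc_r(g,\Kc)}\big(\bnu'(r)-\bnu(r)\big).
\end{equation}
The product is $\sqrt2$-Lipschitz on $[-1,1]^2$, so (G1) gives $\Gc(\Kc\cdot\Kc')\le\sqrt2\,(\rho(\Kc')\Gc(\Kc)+\rho(\Kc)\Gc(\Kc'))$. Together with Proposition \ref{prop:width}, this yields
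\begin{equation}\label{eq:size}
\|\Qc_r(g,\Kc)\|\le C\|\Kc\| .
\end{equation}

\noindent\emph{Step 2: the Bellman recursion.}
Let $\bar V^T=\bar\Tc^T0$ and $U^T=R+\beta\,\E\,\bar V^T(\bar P(\cdot,\epsilon^0_1))$. We construct by induction sets $\Kc^T_x$, $x\in\Xc$, such that
\begin{equation}\label{eq:ind}
\bar V^T(\bmu')-\bar V^T(\bmu)\le\sum_{x\in\Xc}\sigma_{\Kc_x^T}\big(\bmu'(x)-\bmu(x)\big)\qquad\text{for all }\bmu,\bmu',
\end{equation}
starting from $\Kc^0_x=\{0\}$. Put $k_T=\max_x\|\Kc_x^T\|$. Given these sets, the function
\[
\sigma_{\Qc_r(f,\{\mathbf 1\})}+\beta\sum_{x\in\Xc}\E\,\sigma_{\Qc_r(P\mathbf 1_{\{x\}}(\cdot,\epsilon^0_1),\,\Kc_x^T)}
\]
is well defined, since each supremum can be restricted to a countable dense set of parameters. It is finite and sublinear, so it is the support function of a compact convex set $\Qc_r^T$. By \eqref{eq:size} we have $\|\Qc_r^T\|\le C(1+\beta k_T)$. By \eqref{eq:ind} and \eqref{eq:comp},
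\begin{equation}\label{eq:indU}
U^T(\bnu')-U^T(\bnu)\le\sum_{r\in S}\sigma_{\Qc_r^T}\big(\bnu'(r)-\bnu(r)\big).
\end{equation}
For $q\in\prod_r\Qc^T_r$, let $q^*_x=\max_{a\in A}q_{(x,a)}$, coordinatewise. The maximum of $\sum_r\langle q_r,\bnu(r)\rangle$ over $\bnu\in\Gamma(\bmu)$ equals $\sum_x\langle q_x^*,\bmu(x)\rangle$. Let $\bnu'\in\Gamma(\bmu')$ attain $\bar V^{T+1}(\bmu')$. By \eqref{eq:indU} and von Neumann's minimax theorem,
\[
\bar V^{T+1}(\bmu')-\bar V^{T+1}(\bmu)\le\min_{\bnu\in\Gamma(\bmu)}\max_q\sum_r\langle q_r,\bnu'(r)-\bnu(r)\rangle\le\max_q\sum_x\langle q_x^*,\bmu'(x)-\bmu(x)\rangle .
\]
So \eqref{eq:ind} holds at $T+1$ if $\Kc_x^{T+1}$ is the set of all the vectors $q^*_x$. The maximum is $1$-Lipschitz, so (G1) gives $k_{T+1}\le C_0(1+\beta k_T)$ for some $C_0\ge1$. Take $\Lambda\ge2C_0$ and put $\kappa=\max(1,\beta\Lambda)$. Then $k_{T+1}\le C_0+\kappa k_T/2$, and hence $k_T\le2C_0\kappa^T$.

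\smallskip\noindent\emph{Step 3: sampling.}
The vectors $\pm(\delta_{\bX}(x)-\bmu(x))$ and $\pm(\delta_{\bS}(r)-\bnu(r))$ have independent centered entries in $[-1,1]$. Apply \eqref{eq:ind} and \eqref{eq:indU} in both directions and use (G2). Since $\bar V^T$ and $U^T$ are within $C\beta^T$ of $\bar V_N$ and $U$, we obtain $\chi\le C(\omega\kappa^T+\beta^T)$ for all $T$. As $\chi\le C$, we may assume $\omega<1$, and then
\begin{equation}\label{eq:opt}
\inf_T\,(\omega\kappa^T+\beta^T)\le C\omega^\gamma .
\end{equation}
Indeed, let $T\to\infty$ if $\beta\Lambda\le1$, and take $T=\lfloor|\ln\omega|/\ln\Lambda\rfloor$ otherwise.
\end{proof}

\begin{Lemma}\label{lem:compact}
For compact $\Xc$ and $A$ and quasi-analytic $M$, $\chi$ is bounded by a function of $D$ that depends only on the data and tends to $0$.
\end{Lemma}

\begin{proof}
Fix $\eta>0$ and finite sets $\Xc_\eta$, $A_\eta$ whose open $\eta$-balls cover $\Xc$, $A$. There are functions $\phi_y\in\Fc$, $y\in\Xc_\eta$, with
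\begin{equation}\label{eq:round}
\phi_y\ge0,\qquad\sum_y\phi_y=1,\qquad\sum_y\phi_y(x)\,d(x,y)\le2\eta\quad(x\in\Xc).
\end{equation}
To find them, take a continuous partition of unity subordinate to the balls, and mix it slightly with the constant partition to make it positive. Then approximate all its members but one by elements of $\Fc$, and define the last one by the sum.

Consider the finite model on $S_\eta=\Xc_\eta\times A_\eta$ with the restricted rewards and with transition probabilities $P^i\phi_y(\bs,e)$. It satisfies Assumption \ref{ass:main}, with data that depend only on $\eta$ and on the original data. Mark its objects with $\eta$. By \eqref{eq:round}, $\Wc_N(\bar P_\eta,\bar P)\le2\eta$ on $\Pc(S_\eta)^N$. If $\bmu\in\Pc(\Xc_\eta)^N$, rounding the actions to $A_\eta$ moves any $\bnu\in\Gamma(\bmu)$ by at most $\eta$. Thus $|\bar\Tc_\eta\bar V_N-\bar V_N|\le\varpi(2\eta)+\varpi(\eta)$ on $\Pc(\Xc_\eta)^N$. By contraction, $\bar V_{N,\eta}$ and $U_\eta$ are within $C\varpi(\eta)$ of the restrictions of $\bar V_N$ and $U$.

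A measurable nearest point map sends a sample of a law to a sample of the image law, and it moves both the law and the sample by at most $2\eta$. Lemma \ref{lem:finite} therefore gives $\chi\le C\varpi(\eta)+C_\eta\,\omega(D)^{\gamma_\eta}$. Take the infimum over $\eta$.
\end{proof}

\subsubsection{Comparison of the Bellman operators}

Let $\tilde V(\bx)=\bar V_N(\delta_{\bx})$. Given $\bS_0=\bs$ and $\epsilon^0_1=e$, the next state has law $\bar P(\delta_{\bs},e)^\otimes$. Hence
\[
\big|\Tc_N\tilde V(\bx)-\max_{\ba}U(\delta_{(\bx,\ba)})\big|\le\chi .
\]
On the other hand, $\tilde V(\bx)$ is the maximum of $U$ over $\Gamma(\delta_{\bx})$. This set contains every $\delta_{(\bx,\ba)}$, and a sample of any of its elements has the form $(\bx,\ba)$. So $0\le\tilde V(\bx)-\max_{\ba}U(\delta_{(\bx,\ba)})\le\chi$. It follows that $\|\Tc_N\tilde V-\tilde V\|_\infty\le2\chi$, and by contraction
\begin{equation}\label{eq:compare}
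\|V_N-\tilde V\|_\infty\le\frac{2\chi}{1-\beta}.
\end{equation}

\subsubsection{Construction of decentralized controls}

Take $(\phi_y)$ as in \eqref{eq:round}. When $\Xc$ is finite, take instead $\phi_y=\mathbf 1_{\{y\}}$, $y\in\Xc$, and $\eta=0$. By the measurable selection theorem, there is a Borel map $\bmu\mapsto\bnu^*(\bmu)$ that maximizes $U$ over $\Gamma(\bmu)$. Draw $(X,a)$ from $\nu^{*i}(\bmu)$, and then draw $Y=y$ with probability $\phi_y(X)$. Let $\pi^i_y$ be the law of $a$ given $Y=y$, or a fixed law if $\P(Y=y)=0$, and put
\[
\pi^i(\bmu,x)=\sum_y\phi_y(x)\,\pi^i_y,\qquad\nu^i(\bmu)=\mu^i(\d x)\,\pi^i(\bmu,x)(\d a).
\]
The maps $\pi^i(\bmu,\cdot)$ are $C_\eta$-Lipschitz for $\Wc$. Resample $X$ from its conditional law given $Y$, independently of $(X,a)$, and call the result $X'$. Then $(X',a)\sim\nu^i(\bmu)$ and $\E\,d(X,X')\le4\eta$. Hence $U(\bnu(\bmu))\ge\bar V_N(\bmu)-\varpi(4\eta)$.

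Define $\bmu_0=\delta_{\bx}$, $\bnu_t=\bnu(\bmu_t)$ and $\bmu_{t+1}=\bar P(\bnu_t,\epsilon^0_{t+1})$. Iterating the last inequality gives
\begin{equation}\label{eq:flow}
\E\sum_t\beta^tR(\bnu_t)\ge\tilde V(\bx)-\frac{\varpi(4\eta)}{1-\beta}.
\end{equation}
Let agent $i$ draw $\alpha^i_t$ from $\pi^i(\bmu_t,X^i_t)$. This control is decentralized, because $\bmu_t$ is a function of $\bx$ and of the common noise. To evaluate it, let
\[
\chi'=\sup_{i,\bnu,e}\ \E\,\Wc\big(P^i(\bS,e),\bar P^i_{S^i}(\bnu,e)\big),\qquad\bS\sim\bnu^\otimes .
\]
For a $1$-Lipschitz function $\phi$, the Efron--Stein inequality and Assumption \ref{ass:main}(i) give $\operatorname{Var}(P^i\phi(\bS,e)\mid S^i)\le C\sum_jw_{ij}^2\le C/D$. So $\chi'\le CD^{-1/2}\le C\omega$ if $\Xc$ is finite. In general, a finite $r$-net of the $1$-Lipschitz functions modulo constants gives $\chi'\le2r+C_rD^{-1/2}$ for every $r>0$.

Condition on the common noise. Let $u_t$ be the Wasserstein distance, for the metric $\frac1N\sum_id(s^i,r^i)$, between the law of $\bS_t$ and $\bnu_t^\otimes$. We have $u_0=0$. Let $(\bS_t,\tilde\bS_t)$ be an optimal coupling. Independently over $i$, draw $(X^i_{t+1},\tilde X^i_{t+1})$ from an optimal coupling of $P^i(\bS_t,\epsilon^0_{t+1})$ and $\bar P^i_{\tilde S^i_t}(\bnu_t,\epsilon^0_{t+1})$. The $\tilde X^i_{t+1}$ are independent with laws $\mu^i_{t+1}$, and the expected average distance between the two vectors is at most $2Lu_t+\chi'$. Coupling the actions in the same way, we get $u_{t+1}\le C_\eta'(u_t+\chi')$, where $C'_\eta\ge1$ does not depend on $\beta$. So $u_t\le(2C'_\eta)^t\chi'$. The average reward is bounded and $2L$-Lipschitz, and \eqref{eq:flow} yields
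\[
\tilde V(\bx)-V_N^\dec(\bx)\le C\varpi(4\eta)+C\sum_t\beta^t\min\big(1,(2C'_\eta)^t\chi'\big).
\]
The right-hand side tends to $0$ when $D\to\infty$ and then $\eta\to0$, uniformly over the models with the given data. In the finite case we choose $\Lambda\ge4C_0'$. The right-hand side is then at most $C(\omega\kappa^T+\beta^T)$ for every $T$, hence at most $C\omega^\gamma$ by \eqref{eq:opt}. Together with \eqref{eq:compare} and Lemmas \ref{lem:finite} and \ref{lem:compact}, this proves Theorem \ref{thm:chaos}.\qed

\subsection{Proof of Theorem \ref{thm:labels}}

\subsubsection{A regularity lemma}

\begin{Lemma}\label{lem:reg}
Under the assumptions of Theorem \ref{thm:labels}, let $g$ be $(f^i)_i$, or $(P^i\phi(\cdot,e))_i$ with $\phi\in\Fc$ and $e\in E^0$. Let $s\in S$ and $\eps>0$. There are constants $n_*$, $K_*$ and a finite set $\Hc$ of Lipschitz functions on $S$, all independent of $N$, and for each $N$ a partition $\Pi$ of $[N]$ into at most $n_*$ classes, such that for all $\bnu,\bnu'\in\Pc(S)^N$:
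\begin{itemize}
\item[(a)] $\bar g_s(\bnu)$ is within $\eps$, for $\|\cdot\|_1$, of a vector of $[-K_*,K_*]^N$ that is constant on each class;
\item[(b)] $\displaystyle\|\bar g_s(\bnu)-\bar g_s(\bnu')\|_1\le\eps+K_*\sum_{B\in\Pi}\sum_{h\in\Hc}\Big|\frac1N\sum_{j\in B}\int h\,\d(\nu^j-\nu'^j)\Big|$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $K$ be the constant of $g$ in \eqref{eq:weak}, and let $K_*=KM_1$. Suppose first that $S$ is a finite set, and let $\Hc$ consist of the indicators of its points. Put $\eps'=\eps/(2|S|)$.

By Proposition \ref{prop:width} with $D=N$, and since $\theta_n\to0$, each of the sets $\Rc_s(g)$ and $\Dc_{s,r}(g)$, $r\in S$, lies within $\eps'/4$ of a set of width at most $C_{\eps'}N^{-1/2}$. By (G3), its $\eps'$-separated subsets have a cardinality bounded independently of $N$. Choose a maximal such subset in each of these sets, and round all entries towards zero to multiples of $\eps'$. Let $\Pi$ be the partition generated by the level sets of the rounded vectors. It has a bounded number of classes. Every element of $\Rc_s(g)$ or $\Dc_{s,r}(g)$ is within $2\eps'$ of a vector of $[-K_*,K_*]^N$ that is constant on each class. This proves (a).

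For (b), let $v$ be the sign vector of $\bar g_s(\bnu)-\bar g_s(\bnu')$. By the mean value theorem,
\[
\|\bar g_s(\bnu)-\bar g_s(\bnu')\|_1=\langle v,\bar g_s(\bnu)-\bar g_s(\bnu')\rangle=\sum_r\langle q_r,\bnu(r)-\bnu'(r)\rangle\quad\text{with }q_r\in\Dc_{s,r}(g).
\]
Replacing each $q_r$ by its approximation costs at most $2\eps'|S|=\eps$, and gives (b).

For general $S$, take a finite set $S'\ni s$ whose open $\eta$-balls cover $S$, and a subordinate Lipschitz partition of unity $\Hc=(h_r)_{r\in S'}$. Replace each $\nu^j$ by $\sum_r(\int h_r\,\d\nu^j)\,\delta_r$. By Assumption \ref{ass:main}(i), this changes $\bar g_s^i(\bnu)$ by at most a constant times $\eta$. Choose $\eta$ so that the change is at most $\eps/3$, and apply the finite case with $\eps/3$ to the restriction of $g$ to $(S')^N$.
\end{proof}

\subsubsection{Passage to the limit}

\noindent\emph{Step 1: the labels.}
We order the agents by successive refinements, as in the compactness theorems of \cite{LSz,JPS}. Fix countable dense subsets of $S$, $E^0$ and $\Fc$, the last one for the uniform norm. Apply Lemma \ref{lem:reg} to the countably many triples $(g,s,\eps)$ with $s,e,\phi$ in these subsets and $\eps\in\{1,\frac12,\frac13,\dots\}$, enumerated in a way that does not depend on $N$. This gives partitions $\Pi_1,\Pi_2,\dots$ of $[N]$ with at most $n_1,n_2,\dots$ classes. Number the classes of each partition, and order the agents lexicographically according to the sequence of their classes. The common refinement of $\Pi_1,\dots,\Pi_k$ then consists of at most $n_1\cdots n_k$ sets of consecutive integers.

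\smallskip\noindent\emph{Step 2: compactness.}
Identify $\R^N$ with the functions on $I$ that are constant on each $I_i$. For each pair $(g,s)$ of Step 1, consider the sequence of maps
\[
\Pc_\lambda(I\times S)\ni\nu\longmapsto\bar g_s(\nu^{(N)})\in L^1(I).
\]
By (a), all their values lie within $\eps$ of the uniformly bounded step functions with a bounded number of steps. So the union of their ranges is totally bounded.

For an interval $B\subset I$ and a Lipschitz function $h$ on $S$, we have
\[
\Big|\int\mathbf 1_B(u)h(s)\,(\nu-\nu')(\d u,\d s)\Big|\le C_h\,\Wc(\nu,\nu')^{1/2},\qquad\nu,\nu'\in\Pc_\lambda(I\times S).
\]
To see this, replace $\mathbf 1_B$ by a $\frac1r$-Lipschitz function that differs from it on a set of measure at most $2r$, and optimize in $r$. By (b) and Step 1, our maps are therefore equicontinuous, uniformly in $N$. By the Arzel\`a--Ascoli theorem and a diagonal argument, every subsequence has a further subsequence along which they converge in $C(\Pc_\lambda(I\times S);L^1(I))$ for all the pairs $(g,s)$. We work along it from now on.

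\smallskip\noindent\emph{Step 3: the limit coefficients.}
Let $\K$ be the set of pairs of $2L$-Lipschitz maps $\varphi:S\to[-L,L]$ and $p:S\times E^0\to\Pc(\Xc)$. It is compact for pointwise convergence. Enumerate as $(\ell_n)$ the coordinates $\varphi(s)$ and $\int\phi\,\d p(s,e)$, with $s,e,\phi$ in the dense subsets. The metric $d_\K=\sum_n2^{-n}\min(1,|\ell_n-\ell_n'|)$ induces the topology of $\K$. For $u\in I_i$, set
\[
k_N(u,\nu)=\big(s\mapsto\bar f^i_s(\nu^{(N)}),\ (s,e)\mapsto\bar P^i_s(\nu^{(N)},e)\big)\in\K .
\]
These maps are Borel. By Step 2 they form a Cauchy sequence for the distance $\sup_\nu\int_Id_\K\,\d u$. A sufficiently fast subsequence converges, for every $\nu$, at almost every $u$. Let $k(u,\nu)$ be its limit where it exists, and a fixed element of $\K$ elsewhere. Then $k$ is Borel, and it is the limit of the Cauchy sequence. We write $k(u,\nu)=(f(u,\cdot,\nu),P(u,\cdot,\nu,\cdot))$.

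For fixed $e$, the function $\sup_s[\,|\varphi(s)-\varphi'(s)|+\Wc(p(s,e),p'(s,e))]$ is continuous on the compact space $\K^2$ and vanishes on the diagonal. So it is at most $\eps+C_\eps d_\K$ for every $\eps>0$, and therefore
\begin{equation}\label{eq:conv}
\sup_\nu\sum_i\int_{I_i}\sup_{s\in S}\Big[\big|\bar f^i_s(\nu^{(N)})-f(u,s,\nu)\big|+\Wc\big(\bar P^i_s(\nu^{(N)},e),P(u,s,\nu,e)\big)\Big]\d u\longrightarrow0 .
\end{equation}
For $\nu=\mu_N^\lambda[\bs]$ we have $\nu^{(N)}=\delta_{\bs}$, so \eqref{eq:conv} implies (1).

\smallskip\noindent\emph{Step 4: the value functions.}
Integrate the differences in \eqref{eq:conv} against $\nu$. Spreading the labels uniformly over each $I_i$ costs at most $1/N$ in the distance $\Wc$, so for every $e$ we obtain
\begin{equation}\label{eq:conv2}
\sup_\nu\big|R(\nu^{(N)})-\hat f(\nu)\big|+\sup_\nu\Wc\big(\bar P(\nu^{(N)},e)^\lambda,\hat P(\nu,e)\big)\longrightarrow0 .
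\end{equation}
The approximating maps are continuous in $\nu$ and $L$-Lipschitz in $e$. Hence $\hat f$ and $\hat P$ are continuous. By the gluing lemma, as in Section \ref{sec:lift}, $\Tc$ is then a $\beta$-contraction on $C(\Pc_\lambda(I\times\Xc))$. This proves (2).

Let $H(\bmu)=\hat V(\bmu^\lambda)$ for $\bmu\in\Pc(\Xc)^N$. The map $\nu\mapsto\nu^{(N)}$ sends the laws with marginal $\bmu^\lambda$ onto $\Gamma(\bmu)$. Since $\hat V=\Tc\hat V$, it follows that
\[
\|\bar\Tc H-H\|_\infty\le\sup_\nu\big|R(\nu^{(N)})-\hat f(\nu)\big|+\E\sup_\nu\Big|\hat V\big(\bar P(\nu^{(N)},\epsilon^0_1)^\lambda\big)-\hat V\big(\hat P(\nu,\epsilon^0_1)\big)\Big| .
\]
This tends to $0$ by \eqref{eq:conv2}, the uniform continuity of $\hat V$ and dominated convergence. By contraction $\|\bar V_N-H\|_\infty\to0$, and (3) follows from Theorem \ref{thm:chaos}.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

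In both parts, the states at each time $t\ge1$ are independent uniform signs, whatever the control. Under a decentralized control, the pairs $(X^i_t,\alpha^i_t)$, $i\in[N]$, are independent given the common noise. Since the actions do not affect the future, the planner maximizes the reward at each date. In particular, at time $0$ the planner earns at least as much as any decentralized or lifted control.

\smallskip\noindent\emph{Step 1: a flat function.}
Suppose that $\sum_k1/m_k<\infty$. Choose $\tau>0$ so small that the numbers $\ell_k=\min(4/m_k,\tau)$ have sum at most $1/4$. Following the classical construction \cite[Section 1.3]{Hor}, let
\[
\psi(t)=\P\Big(\frac34+\sum_{k\ge1}\ell_kY_k\le t\Big),
\]
with $Y_k$ independent and uniform on $[0,1]$. Then $\psi=0$ on $(-\infty,3/4]$ and $\psi(1)=1$. The derivative of the density of $\ell_kY_k$ is a measure of total variation $2/\ell_k$. So $\psi$ is smooth and $|\psi^{(k)}|\le\prod_{j\le k}2/\ell_j$. As $\ell_j=4/m_j$ for all but finitely many $j$, there is a constant $K$ such that $|\psi^{(k)}|\le K2^{-k}M_k$ for all $k\ge0$.

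\smallskip\noindent\emph{Step 2: the rewards.}
Let $\Cc\subset\{-1,1\}^N$ be a maximal set such that $\langle c,c'\rangle\le1/4$ for all distinct $c,c'\in\Cc$. Define
\[
G_i(\ba)=\sum_{c\in\Cc}c_i\,\psi(\langle c,\ba\rangle),\quad\ba\in[-1,1]^N,\qquad f^i(\bx,\ba)=x^i\,G_i(\ba).
\]
For distinct $c,c'\in\Cc$ we have $\langle c,\ba\rangle+\langle c',\ba\rangle\le\|c+c'\|_1=1+\langle c,c'\rangle<3/2$. So at each point of the cube, all the terms of $G_i$ but at most one vanish with all their derivatives. Hence the partial derivatives of $G_i$ of order $k$ are bounded by $K2^{-k}M_kN^{-k}$. Integrating over a face of the cube gives
\begin{equation}\label{eq:code}
\|\Delta_JG_i\|\le KM_{|J|}N^{-|J|}\qquad\text{for all }J\subset[N].
\end{equation}
Thus Assumption \ref{ass:main} holds in the dense case, with data independent of $N$.

\smallskip\noindent\emph{Step 3: the gap.}
By maximality of $\Cc$, for every $\bx$ there is $c(\bx)\in\Cc$ with $\langle c(\bx),\bx\rangle>1/4$. Since $G_i(c)=c_i$ for $c\in\Cc$, the action $\ba=c(\bx)$ earns the average reward $\langle c(\bx),\bx\rangle>1/4$.

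Now let the pairs $S^j=(X^j,a^j)$ be independent, with each $X^j$ uniform. By \eqref{eq:code}, replacing $a^i$ by $1$ changes $G_i$ by at most $KM_1/N$, and the result is independent of $X^i$. Therefore
\begin{equation}\label{eq:indep}
|\E f^i(\bS)|\le KM_1/N .
\end{equation}
This applies at every time $t\ge1$, both to decentralized controls and to the lifted MDP. The lower bound in (1) follows.

\smallskip\noindent\emph{Step 4: no label--state limit.}
Renumbering the agents only permutes the coordinates of the code. Suppose that the supremum in \eqref{eq:nolimit} tends to $0$ along a subsequence. Take $x^i=(-1)^i$. Along a further subsequence, $\mu_N^\lambda[(\bx,c(\bx))]$ converges to some $\nu$, and $\hat f(\nu)\ge1/4$ by Step 3. The marginal of $\nu$ on $I\times\Xc$ is the product of $\lambda$ and the uniform law, so $\bS\sim(\nu^{(N)})^\otimes$ satisfies \eqref{eq:indep}. By the law of large numbers, $\mu_N^\lambda[\bS]\to\nu$ in probability. Hence $\hat f(\nu)=\lim\E\frac1N\sum_if^i(\bS)=0$, a contradiction. This completes the proof of (1).

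\smallskip\noindent\emph{Step 5: the rate.}
Split the agents into groups of size $D$. Let $w_{ij}=1/D$ if $i$ and $j$ are in the same group, let $w_{ij}=0$ otherwise, and put $f^i=x^i\sum_{j\ne i}w_{ij}a^j$. This family is $M$-weak with constant $2$ for every weight. At times $t\ge1$, every decentralized control earns $0$ in expectation. If each group plays the sign of the sum of its states, the planner earns
\[
\frac{D-1}D\ \E\Big|\frac1D\sum_{i=1}^DX^i_t\Big|\ge\frac1{2\sqrt{3D}}\ge\frac1{4\sqrt D},
\]
by Khintchine's inequality. This proves (2).\qed

\appendix

\section{Some technical results}\label{app}

\begin{Lemma}\textnormal{(Extrapolation from a finite jet).}\label{lem:bang}
For every $n\ge0$ there are real numbers $(c_{n,k})_{0\le k<n}$, depending only on $M$, such that every $C^n$ function $\phi$ on $[0,1]$ with values in a Euclidean space satisfies
\[
\Big|\phi(1)-\sum_{k<n}c_{n,k}\,\phi^{(k)}(0)\Big|\le M_1\theta_n\,\|\phi\|_{(n)},\qquad\|\phi\|_{(n)}=\max_{0\le k\le n}\frac{\|\phi^{(k)}\|_\infty}{M_{k+1}} .
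\]
\end{Lemma}

\begin{proof}
By testing against unit vectors, it is enough to treat real functions. Suppose first that $\|\phi\|_{(n)}\le1$ and that $\phi^{(k)}(0)=0$ for $k<n$. Following Bang \cite{Bang}, let
\[
B(t)=\max_{0\le k\le n}\frac{|\phi^{(k)}(t)|}{2^kM_{k+1}} .
\]
This function is continuous, its $k$-th term is at most $2^{-k}$, and $B(0)\le2^{-n}$. We claim that $B(1)\le2^{-b}$, where $b=b(n)$. This is clear if $b=0$.

Suppose that $b\ge1$ and $B(1)>2^{-b}$. For $b\le q\le n$, let $t_q$ be the first time at which $B=2^{-q}$, so that $t_n<\dots<t_b<1$. Let $b<q\le n$. At time $t_{q-1}$, the maximum is attained at some index $k\le q-1$. On $[t_q,t_{q-1}]$ the $k$-th term increases by at least $2^{-q}$, and its Lipschitz constant is at most $2m_{k+2}\sup_{[t_q,t_{q-1}]}B\le4m_{q+1}2^{-q}$. So $t_{q-1}-t_q\ge1/(4m_{q+1})$. Summing over $q$ gives $t_b\ge1$ by the definition of $b(n)$, a contradiction. The claim follows, and with it $|\phi(1)|\le M_1\theta_n$.

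Thus the functional $\phi\mapsto\phi(1)$ has norm at most $M_1\theta_n$ on the common kernel of the functionals $\phi\mapsto\phi^{(k)}(0)$, $k<n$. By the Hahn--Banach theorem, this restriction extends to $C^n([0,1])$ with the same norm. The difference between $\phi\mapsto\phi(1)$ and the extension vanishes on the common kernel, so it is a linear combination of these $n$ functionals.
\end{proof}

\begin{Lemma}\textnormal{(Width of a polynomial image).}\label{lem:poly}
Let $\Zc\subset\R^q$ be a nonempty set on which $|y|^2\le2N$. Let $p=(p_1,\dots,p_N)$ be polynomials such that, for some $K,\tau>0$,
\[
|\nabla^lp_j(y)|\le K\tau^{-l}\qquad\text{for all }j\in[N],\ l\ge0,\ y\in\Zc .
\]
Then $\Gc(p(\Zc))\le3K/\tau$.
\end{Lemma}

\begin{proof}
By separability and monotone convergence, we may assume that $\Zc$ is finite. Let $\xi$ be a standard Gaussian vector in $\R^q$, independent of $\zeta$. Let $\hat p_j=\exp(-\frac{\tau^2}2\sum_k\partial_k^2)\,p_j$, a polynomial for which $\E\,\hat p_j(y+\tau\xi)=p_j(y)$ for all $y$. The Hermite expansion of a polynomial $u$ gives $\E\,u(\xi)^2=\sum_l|\E\nabla^lu(\xi)|^2/l!$. Hence, for $y\in\Zc$,
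\[
\E\,\hat p_j(y+\tau\xi)^2=\sum_{l\ge0}\frac{\tau^{2l}}{l!}\,|\nabla^lp_j(y)|^2\le eK^2 .
\]
Let $y^*=y^*(\zeta)$ maximize $\langle\zeta,p(y)\rangle$ over $\Zc$, and put $Y=y^*+\tau\xi$. Conditioning first on $\zeta$ and then on $Y$, and using the Cauchy--Schwarz inequality, we get
\[
\Gc(p(\Zc))=\E\langle\zeta,\hat p(Y)\rangle=\E\big\langle\E[\zeta\mid Y],\hat p(Y)\big\rangle\le\sqrt{\frac eN}\,K\,\Big(\E\big|\E[\zeta\mid Y]\big|^2\Big)^{1/2}.
\]
The squared norm of the mean of a law on $\R^N$ is at most twice its relative entropy with respect to the standard Gaussian law. So $\E|\E[\zeta\mid Y]|^2$ is at most twice the mutual information of $\zeta$ and $Y$. This mutual information is at most the expected relative entropy of the law of $Y$ given $\zeta$ with respect to the law of $\tau\xi$, which equals $\E|y^*|^2/(2\tau^2)\le N/\tau^2$. Therefore $\Gc(p(\Zc))\le\sqrt{2e}\,K/\tau\le3K/\tau$.
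\end{proof}

\end{document}
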